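# The Worst-Case Gap of the Star–Star Hub Location Relaxation on Metric Instances with Expensive Hub Links

Claude

*Autonomous unpublished manuscript*

We study hub location in a star–star network on metric instances, where a unit of traffic pays the length of an access link and $\beta$ times the length of a hub link. Labbé and Yaman gave two formulations with the same linear programming bound, and this bound was almost always exact in their tests. We prove that the worst-case ratio of the optimum to this bound is $(1/3+o(1))\beta$ as $\beta\to\infty$. The lower bound $\beta/3$ holds for every $\beta$ and is approached by twelve nodes on a line. A randomized rounding procedure gives the matching upper bound. We also show that, for $\beta>24$, it is NP-hard to approximate the problem within any factor below $\beta/24$, even on a line.

**Keywords:** hub location; star–star network; integrality gap; randomized rounding; hardness of approximation

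## 1. INTRODUCTION

A set $I$ of terminals has to be connected to a central node $0$. Some terminals become hubs and receive a direct link to node $0$. Every terminal is served by one hub, and a hub serves its own node. Traffic between terminals served by different hubs passes through node $0$. The *Uncapacitated Hub Location Problem in a Star–Star Network* (UHLP-S) asks for hubs and assignments that minimize the sum of opening, access and routing costs.

Labbé and Yaman [12] proposed two formulations of UHLP-S. They showed that the constraints define facets, and that the two linear programming (LP) relaxations and a Lagrangian dual give the same bound. They reported a zero duality gap on nearly all of their instances. We ask how far this experience extends to a guarantee.

We consider metric costs in which hub links are $\beta$ times as expensive as access links, per unit of traffic and of length. Benchmark data usually discount hub links, and our lower bounds say nothing about that case. However, the model of [12] allows any nonnegative routing costs, and a large $\beta$ describes a backbone whose capacity is costly.

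Related problems admit constant guarantees. When the hubs are given, UHLP-S is a metric labeling problem in the sense of Kleinberg and Tardos [9]. The closest earlier work is that of Kuroki and Matsui [11], who round the same relaxation in this case with a factor below $5.281$, whatever the routing costs. Iwasa et al. [8] treat allocation to given hubs on a complete backbone. Benedito and Pedrosa [1] give constant factors for several metric location problems with a complete backbone. Helme and Magnanti [7] study a star–star model with equal routing costs. We know of no published worst-case analysis of the relaxation of [12] when the hubs have to be chosen.

In this paper, we show that choosing the hubs makes the gap grow linearly in $\beta$, and we find the exact coefficient $1/3$. Linear growth is unavoidable for every polynomial algorithm unless P = NP. The cause is the rule that a hub serves its own node: without it, a solution within a constant factor of the same LP bound exists for every $\beta$.

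The lower bounds exploit conflicts between cheap and expensive hubs. Kumar and Sabharwal [10] found a comparable effect of facility priorities in the $k$-median problem. The upper bound uses several known tools:

- the filtering of Charikar et al. [2], and the bundles and dependent rounding of Charikar and Li [3];
- recursive minimum cuts, as in Gomory and Hu [5] and Chekuri et al. [4];
- the rounding of [9], and randomly shifted distance classes as in [11].

The new part is the way in which conflicts between hubs of different classes are resolved.

Section 2 states the model and the results, and Section 3 gives the example. Sections 4 and 5 describe the selection of hubs and the assignment of terminals. The hardness proof and two auxiliary lemmas are in the appendices.

## 2. FORMULATIONS

Let $T_{im}=T_{mi}\ge0$ be the total traffic between distinct nodes $i$ and $m$, and let $W_i=\sum_{m\ne i}T_{im}$. For $S\subseteq I$, let $T(S)$ be the traffic between $S$ and $I\setminus S$. Let $d$ be a metric on $I\cup\{0\}$, where distinct nodes may share a location, and put $D_j=d(j,0)$.

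In a *metric instance with ratio* $\beta>0$, the costs of [12] are
$$C_{jj}=F_j\ge0,\qquad C_{ij}=W_i\,d(i,j)\quad(i\ne j),\qquad B_j=\beta D_j .$$
For a vector $x$ of assignment variables, write
$$y_j=x_{jj},\qquad \rho_i=\sum_j d(i,j)x_{ij},\qquad q_{im}=\sum_jD_j|x_{ij}-x_{mj}|,$$
and
$$F(x)=\sum_jF_jy_j,\qquad A(x)=\sum_iW_i\rho_i=\sum_{\{i,m\}}T_{im}(\rho_i+\rho_m),\qquad Q(x)=\sum_{\{i,m\}}T_{im}q_{im}.$$
After the traffic variables are eliminated, both relaxations of [12] become
$$LP=\min\Big\{F(x)+A(x)+\beta Q(x):\ \sum_jx_{ij}=1,\ \ 0\le x_{ij}\le y_j\Big\}.\tag{1}$$

The integer solutions of (1) are the solutions of UHLP-S, and $OPT$ is their minimum cost. If such a solution assigns $i$ and $m$ to different hubs $j$ and $l$, we say that the pair is *cut*. Then $q_{im}=D_j+D_l$. Let $g(\beta)$ be the supremum of $OPT/LP$ over metric instances with ratio $\beta$ and $LP>0$.

**Theorem 1.** *For every $\beta>0$, $g(\beta)\ge\beta/3$. As $\beta\to\infty$,*
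$$g(\beta)\le\frac\beta3+O\Big(\frac{\beta}{\sqrt{\ln\beta}}\Big).$$

**Theorem 2.** *Fix a rational $\beta>24$. It is NP-hard to approximate UHLP-S on metric instances with ratio $\beta$ within any factor below $\beta/24$, even if all nodes lie on a line.*

Theorem 2 is proved in Appendix A. The upper bound of Theorem 1 comes from the next result. Throughout, the constants in $O(\cdot)$ are absolute.

**Theorem 3.** *Let $\Gamma\ge3$ and $\Lambda=e^{\Gamma^2}$. On a metric instance, every feasible solution $x$ of (1) can be rounded to a random integer solution $X$ with*
$$\mathbb EF(X)\le2F(x),\qquad \mathbb EA(X)\le O(\Lambda^5)A(x),$$
$$\mathbb EQ(X)\le\Big(\frac13+O\Big(\frac1\Gamma\Big)\Big)A(x)+O(\Lambda^5)Q(x).$$

For an optimal $x$, this gives
$$OPT\le\big((1/3+O(1/\Gamma))\beta+O(\Lambda^5)\big)LP.$$
With $\Gamma^2=(\ln\beta)/10$ we have $\Lambda^5=\sqrt\beta$, and the upper bound of Theorem 1 follows. Apart from sampling real random variables, the rounding takes polynomial time.

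## 3. A TWELVE-NODE EXAMPLE

An *anchor* is a pair of nodes at the same location. They exchange a large traffic $\Omega$, have no other traffic, and each has opening cost $\Omega$. A solution of small cost must therefore open another node at that location.

**Proposition 1.** *For $\beta>0$ and $0<\tau<1/2$, there is a metric instance with ratio $\beta$ and twelve nodes on a line such that $OPT\ge2\beta$ and $LP\le6+2\beta\tau$.*

**Proof.** Put the central node at $0$. Put an anchor with $\Omega=2\beta/\tau$ at each of the points $P_1=0$, $P_2=\tau$ and $P_3=1$. For $s=1,2$, add two nodes $u_s,v_s$ at $P_s$ and a node $h_s$ at $P_3$. These six nodes have opening cost zero. Each pair in the triangle $\{u_s,v_s,h_s\}$ exchanges one unit of traffic.

Suppose that a solution costs less than $2\beta$. It opens no anchor node, and it serves every anchor from the anchor's own location. Hence it opens some $h_s$, and it opens $u_s$ or $v_s$ for the same $s$. The set served by $h_s$ then contains part, but not all, of a triangle. So at least two units of traffic use the link of $h_s$, at cost $2\beta$. This is a contradiction.

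For a fractional solution, split each node equally between two hubs:

| Nodes | Hubs |
|---|---|
| anchor at $P_s$, $s=1,2$ | $u_s,\ v_s$ |
| anchor at $P_3$ | $h_1,\ h_2$ |
| $h_s$ and $u_s$ | $h_s,\ u_s$ |
| $v_s$ | $h_s,\ v_s$ |

This is feasible, with $y_j=1/2$ on the six triangle nodes. Anchors cost nothing. Each triangle node has $W_i=2$ and $\rho_i\le1/2$, so $A(x)\le6$. Only the pairs $\{v_2,u_2\}$ and $\{v_2,h_2\}$ contribute to $Q(x)$, and each contributes $\tau$. ∎

Letting $\tau\to0$ proves the lower bound of Theorem 1.

## 4. SELECTION OF HUBS

We now prove Theorem 3. Fix $x$, $\Gamma$ and $\Lambda$, and put $\gamma=\Gamma/(\Gamma-1)\le3/2$. We write $y(S)=\sum_{j\in S}y_j$.

Call an instance *layered* if $I$ is partitioned into layers $L_1,L_2,\dots$ such that, with $\Delta_k=\max_{j\in L_k}D_j$ and $\Delta_0=0$,
$$\Gamma\Delta_{k-1}\le D_j\quad\text{and}\quad\Delta_k\le\Lambda D_j\qquad\text{for all }j\in L_k.$$

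Lemma 1 of Appendix B gives a random metric $d'\ge d$ for which the instance is layered. The new metric multiplies $A(x)$ by at most $1+2/\Gamma$ in expectation, and $Q(x)$ by at most $\Gamma$. It does not decrease $A$ or $Q$ for any integer solution. So it suffices to prove Theorem 3 for layered instances, with $\Lambda^4$ in place of $\Lambda^5$. From now on the instance is layered.

The triangle inequality gives
$$\max\{D_v,D_w\}\le\gamma\,d(v,w)\qquad\text{if $v$ and $w$ are in different layers.}\tag{2}$$
Let $\mu_i^k$ be the sum of $x_{ij}$ over the nodes $j$ in layers below $k$. For a given pair $\{i,m\}$, put
$$\delta_k=\sum_{j\in L_k}|x_{ij}-x_{mj}|,\qquad \xi_k=|\mu_i^k-\mu_m^k|.$$
Each row of $x$ sums to one, so $\xi_k\le\sum_{l\ge k}\delta_l$. Also $\sum_{k\le l}\Delta_k\le2\Delta_l$. Hence
$$\sum_k\Delta_k(\delta_k+\xi_k)\le3\sum_k\Delta_k\delta_k\le3\Lambda q_{im}.\tag{3}$$

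For a node $j$, consider the distinct sets $\{i:x_{ij}\ge r\}$ with $0<r\le y_j$. Each of them defines a *piece* $p$, with hub $h_p=j$ and set $S_p\ni j$. Its *mass* $z_p$ is the length of the interval of values $r$ that give $S_p$. The layer of a piece is the layer of its hub. The pieces with hub $j$ that contain $i$ have total mass $x_{ij}$, and
$$Q(x)=\sum_pz_pD_{h_p}T(S_p).\tag{4}$$

We shall select some pieces and open their hubs. Let $H$ be the set of open hubs, and let $h_0\in H$ minimize $D_j$. For $i\in L_k$, put
$$\kappa_i=\min\{D_i,\ d(i,H\cap L_k)\}.$$

**Proposition 2.** *There is a random nonempty selection of pieces, with distinct hubs, that has the following properties.*

(a) *A piece $p$ is selected with probability at most $\gamma z_p$. Given that it is selected, a node $v$ in a lower layer belongs to $H$ with probability at most $\gamma y_v$.*

(b) *For each $k$, the set $I$ can be partitioned into $k$-cells, each containing at most one node of $H\cap L_k$. The expected traffic between different $k$-cells is at most the sum of $z_pT(S_p)$ over the pieces of layer $k$.*

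(c) *For every $i$, $D_{h_0}\le\Gamma\Lambda(D_i+\rho_i)$.*

(d) *For every $i$, $\mathbb E\kappa_i\le9\rho_i$.*

**Proof.** We define two laminar families on the pieces of each layer. The first has one member for each set $K$ in the family $\mathcal K$ of Lemma 2 (Appendix B), namely the pieces of the layer whose hub is in $K$.

For the second family, scan the nodes of the layer that satisfy $D_i>4\rho_i$, in nondecreasing order of $\rho_i$. Make $i$ a *leader* if its distance to every earlier leader exceeds $4\rho_i$. For a leader $c$, let $2R_c$ be the minimum of $D_c$ and the distances from $c$ to the other leaders of the layer. Then $R_c>2\rho_c$.

The *bundle* of $c$ consists of the pieces with $d(c,h_p)<R_c$. These pieces are in the layer of $c$ by (2), and different bundles are disjoint. By Markov's inequality, the bundle has mass at least $1-\rho_c/R_c>1/2$. Match the leaders by repeatedly pairing the two closest unmatched ones. The second family consists of the bundles, the unions of matched bundles, and the balls $\{p:d(c,h_p)\le r\}$ for leaders $c$ and $r<R_c$.

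The incidence matrix of the union of two laminar families is totally unimodular [13, Theorem 41.11]. So the vector of masses in the layer is a convex combination of $0/1$ vectors that take $\lfloor z(U)\rfloor$ or $\lceil z(U)\rceil$ pieces from each member $U$ of either family. To *round the layer* is to sample from this combination. Each piece is then taken with probability $z_p$. At most one piece is taken for each hub, since $\mathcal K$ contains the singletons.

Let $k_0$ be the least index with $y(L_1\cup\dots\cup L_{k_0})\ge1-1/\Gamma$. Round the layers above $k_0$ independently. Treat the remaining layers, independently of these, as follows.

- If $y(L_{k_0})\ge1$, round layer $k_0$ and select nothing below it. The layer receives a hub, since $I\in\mathcal K$.
- Otherwise, select exactly one piece from the layers up to $k_0$. Use probabilities $z'_p\le\gamma z_p$ such that $z_p'\ge z_p$ in layer $k_0$. These exist because $y(L_{k_0})<1\le\gamma\,y(L_1\cup\dots\cup L_{k_0})$.

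In both cases, exactly one of the layers up to $k_0$ contains hubs. This and independence prove (a). Moreover, in every layer $k\ge k_0$ and for every member $U$ of the two families,
$$\Pr[\text{some piece of $U$ is selected}]\ge\min\{1,z(U)\}.\tag{5}$$

For (b), apply Lemma 2(i) to $H\cap L_k$. By construction, for every $K\in\mathcal K$,
$$\mathbb E\,(|H\cap L_k\cap K|-1)^+\le(y(L_k\cap K)-1)^+.$$
The pieces that contain all of $K$ have total mass at most one. So the right side is at most the mass of the pieces of layer $k$ with $h_p\in K\not\subseteq S_p$. Multiply by $\lambda_K$, sum over $K$, and use Lemma 2(ii). This proves (b).

By the choice of $k_0$, every row $x_i$ puts mass more than $1/\Gamma$ on the layers from $k_0$ upward. Therefore
$$D_{h_0}\le\Delta_{k_0}\le\Gamma\Lambda\sum_jx_{ij}D_j\le\Gamma\Lambda(D_i+\rho_i),$$
which is (c). The same observation shows that a node $i$ below layer $k_0$ has $\rho_i\ge(\Gamma-1)D_i/\Gamma$.

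Property (d) is immediate if $D_i\le4\rho_i$. By the last observation, all other nodes are in layers $k\ge k_0$, where (5) applies.

Consider a leader $c$. We claim that $\kappa_c\le5R_c$ always holds. This is clear if $2R_c=D_c$. Otherwise, some leader $c'$ is at distance $2R_c$ from $c$. The first of $c,c'$ to be matched has its partner within distance $2R_c$. The bundles of this matched pair have radii at most $R_c$ and total mass more than one. By (5), one of their pieces is selected, and its hub is within $5R_c$ of $c$.

Again by (5), $\Pr[\kappa_c>r]$ is at most $\sum_{j:d(c,j)>r}x_{cj}$ for $r<R_c$, and at most $\rho_c/R_c$ for $r\ge R_c$. Integration gives $\mathbb E\kappa_c\le5\rho_c$.

A scanned node $i$ that is not a leader is within $4\rho_i$ of a leader $c$ with $\rho_c\le\rho_i$. Since $\kappa_i\le\kappa_c+d(i,c)$, property (d) follows. ∎

## 5. ASSIGNMENT OF TERMINALS

We first construct a provisional assignment, which ignores the rule that a hub serves its own node. All random choices in this section are independent of each other and of the selection.

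Put $\varepsilon=1/(\Gamma\Lambda)$ and draw $\theta$ uniformly from $(0,\varepsilon)$. Define the layer $k_i$ by
$$\mu_i^{k_i}<\theta\le\mu_i^{k_i+1}.$$
Give every piece, selected or not, an exponential clock of rate $z_p$. Let $a_i$ be the hub of the earliest piece of layer $k_i$ that contains $i$. Let $b_i$ be the node of $H\cap L_{k_i}$ nearest to $a_i$, with ties broken by index. If this set is empty, let $b_i=h_0$.

**Proposition 3.** *For all nodes $i$ and $m$,*
$$\mathbb E\,d(i,b_i)\le O(\Lambda^3)\rho_i,\qquad \mathbb E\big[(D_{b_i}+D_{b_m})\mathbf 1_{b_i\ne b_m}\big]\le6\Gamma\Lambda^2q_{im}.$$

**Proof.** Let $M_k=\sum_{j\in L_k}x_{ij}$. We have $\Pr[k_i=k]\le M_k/\varepsilon$. Given $k_i=k$, a node $j\in L_k$ equals $a_i$ with probability $x_{ij}/M_k$. So $\mathbb E\,d(i,a_i)\le\rho_i/\varepsilon$.

If $a_i$ is in the layer of $i$ and $\kappa_i<D_i$, then $d(i,b_i)\le2d(i,a_i)+\kappa_i$. Otherwise $D_i\le2d(i,a_i)+\kappa_i$, by (2) or because $\kappa_i=D_i$. In that case Proposition 2(c) gives
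$$d(i,b_i)\le D_i+D_{b_i}\le D_i+\Lambda\big(D_i+d(i,a_i)\big)+\Gamma\Lambda(D_i+\rho_i).$$
In both cases $d(i,b_i)\le O(\Gamma\Lambda)(d(i,a_i)+\kappa_i+\rho_i)$. The first bound follows from Proposition 2(d) and $\Gamma^2\le\Lambda$.

Suppose that $b_i\ne b_m$, and let $k=\max\{k_i,k_m\}$. Then $a_i\ne a_m$. At most one of $b_i,b_m$ was set to $h_0$ by default, and $h_0$ minimizes $D_j$ over $H$. Hence $D_{b_i}+D_{b_m}\le2\Delta_k$. There are two possibilities.

- If $k_i\ne k_m$, then $\theta$ lies between $\mu_i^k$ and $\mu_m^k$. This has probability at most $\xi_k/\varepsilon$.
- If $k_i=k_m=k$, then the earliest piece of layer $k$ that contains $i$ or $m$ contains only one of them. The joint probability is at most $(M_k/\varepsilon)(\delta_k/M_k)$.

Summing over $k$ and using (3) proves the second bound. ∎

Taking $\Gamma=3$ identifies the source of the gap.

**Corollary 1.** *Suppose that a hub node may be served by another hub, at the usual access cost. Then every metric instance has a solution of cost $O(LP)$, uniformly in $\beta$.*

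It remains to make each hub serve itself. Consider a hub whose set $S_p$ contains hubs of lower layers. We can detach just those hubs, or we can detach all nodes that are close to the center. In the example of Section 3, both choices cut two units of traffic. We mix them with the function
$$\varphi(\mu)=\begin{cases}0,&0\le\mu\le1/3,\\ 1-\dfrac1{3\mu},&1/3\le\mu\le1/2,\\ 1/3,&1/2\le\mu\le1.\end{cases}$$
It is $3$-Lipschitz and at most $1/3$, and it satisfies
$$(1-\varphi(\mu))\min\{1,2\mu\}\le\frac23,\qquad (1-\mu)\big(\varphi(\mu)+(1-\varphi(\mu))\mu\big)\le\frac13.\tag{6}$$
The first inequality is immediate. On the three intervals, the second reduces to $\mu(1-\mu)\le1/3$, $(2\mu-1)^2\ge0$ and $\mu(1-2\mu)\le0$, respectively.

Draw $\alpha$ and $t$ uniformly from $(0,1)$. A node $v$ is *exposed* in layer $k$ if $\alpha<\varphi(\mu_v^k)$. For a piece $p$ of layer $k$, put
$$Z_p=\{v:\ v\text{ is exposed in layer }k,\ D_v<tD_{h_p}\},\qquad Y_p=Z_p\cup\{v\in H:\ v\text{ is below layer }k\}.$$

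The *territory* of a selected piece $p$ is the intersection of $S_p$ with the $k$-cell of $h_p$. If some hub lies below layer $k$, we also remove $Z_p$ from the territory. The territory contains $h_p$, and territories of the same layer are disjoint.

The final assignment $\sigma$ is defined as follows.

1. A hub is assigned to itself. We regard it as assigned through its own territory.
2. For any other node $v$, take the territory of highest layer that contains $v$. If it exists and its layer is at least that of $b_v$, assign $v$ to its hub.
3. Assign every remaining node $v$ to $b_v$.

This is a feasible integer solution $X$. The next proposition classifies its cut pairs.

**Proposition 4.** *Let a pair be cut by $\sigma$, and let $k$ be the higher of the layers of its two hubs. Then one of the following holds.*

(I) *The pair joins different $k$-cells, or it has exactly one end in $S_p$ for a selected piece $p$ of layer $k$.*

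(II) *Both ends are in $S_p$ for a selected piece $p$ of layer $k$, and exactly one is in $Y_p$. One end is assigned to $h_p$ and the other to a hub below layer $k$.*

(III) *The two ends have different provisional hubs, one of which is in layer $k$.*

(IV) *One end $v$ is a hub with $y_v<\varepsilon$ and $\Delta_k\le4\Lambda\rho_v$.*

**Proof.** Name the ends $u,v$ so that $\sigma(u)$ is in layer $k$. If possible, choose $u$ to be assigned through a territory of layer $k$.

Suppose first that $u$ is assigned through the territory of $p$, and that (I) fails. Then $v$ is in $S_p$ and in the $k$-cell of $h_p$. Note that $u\notin Y_p$. If $v$ is a hub, it lies below layer $k$, because $h_p$ is the only hub of layer $k$ in that cell. So (II) holds.

If $v$ is not a hub, it is not in the territory of $p$, since otherwise it would be assigned to $h_p$ or to a higher layer. Thus $v\in Z_p$, and $h_0$ lies below layer $k$. Exposure implies $\mu_v^k>1/3>\theta$, so $k_v<k$. Therefore $b_v$ lies below layer $k$. No territory of layer $k$ contains $v$, so $\sigma(v)$ lies below layer $k$. Again (II) holds.

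Now suppose that $u$ is assigned by rule 3, and that (III) fails. Then $b_v=b_u$ is in layer $k$ and $\sigma(v)\ne b_v$. By the choice of $u$, the node $v$ is not assigned through a territory of layer $k$. So $v$ is a hub below layer $k$. It follows that $b_v\ne h_0$, and hence $k_v=k$. Consequently $y_v\le\mu_v^k<\varepsilon$.

The row $x_v$ therefore puts mass at least $1/2$ on the layers from $k$ upward. By (2), the nodes of those layers are at distance at least $\Delta_k/(2\Lambda)$ from $v$. This gives (IV). ∎

Only pairs of type (II) contribute to the leading term. Fix a pair $\{i,m\}$. Let $\pi_p$ be the conditional probability, given that $p$ is selected, that exactly one of $i,m$ is in $Y_p$. Put $\pi_p=0$ if $p$ is never selected.

**Proposition 5.** *For every pair $\{i,m\}$,*
$$\sum_{p:\ i,m\in S_p}z_pD_{h_p}\pi_p\le\Big(\frac13+O\Big(\frac1\Gamma\Big)\Big)(\rho_i+\rho_m)+18\Lambda q_{im}.$$

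**Proof.** Assume that $D_m\le D_i$. Consider a piece $p$ of layer $k$ that contains both nodes and whose hub $h$ has $D_h>0$. Write $\mu=\mu_i^k$ and $\varphi=\varphi(\mu)$.

In layer $k$, both nodes are exposed with probability at most $\varphi$. Neither is exposed with probability at most $1-\varphi$, and exactly one with probability at most $3\xi_k$. If $v\in\{i,m\}$ lies below layer $k$, Proposition 2(a) bounds the conditional probability that it is a hub by
$$\gamma y_v\le\gamma\mu_v^k\le\gamma(\mu+\xi_k).$$

*Case 1: $h$ is in a lower layer than $i$.* By (2), $D_h\pi_p\le D_i/\Gamma\le\gamma\,d(i,h)/\Gamma$.

*Case 2: $h$ is in a higher layer than $i$.* If both nodes are exposed, both belong to $Z_p$ unless $t\le1/\Gamma$. If neither is exposed, the event defining $\pi_p$ requires one of them to be a hub. By (6),
$$\pi_p\le3\xi_k+\frac1\Gamma+(1-\varphi)\min\{1,2\gamma(\mu+\xi_k)\}\le\frac{2\gamma}3+\frac1\Gamma+6\xi_k.$$
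By (2), $2D_h\le\gamma(d(i,h)+d(m,h))$. Hence
$$D_h\pi_p\le\Big(\frac13+O\Big(\frac1\Gamma\Big)\Big)\big(d(i,h)+d(m,h)\big)+6\Delta_k\xi_k.\tag{7}$$

*Case 3: $h$, $i$ and $m$ are in the same layer.* Only $Z_p$ matters, and
$$\pi_p\le3\xi_k+\varphi\,\frac{D_i-D_m}{D_h}.$$
Since $\varphi\le1/3$ and $D_i-D_m\le d(i,h)+d(m,h)$, inequality (7) holds again.

*Case 4: $h$ and $i$ are in the same layer, and $m$ is lower.* Put $w=\min\{D_i,D_h\}$ and $e=D_h-w$. Note that $\mu<1$, because $x_{ih}>0$.

If both nodes are exposed, then $i\in Z_p$ implies $m\in Z_p$. So the event requires $i\notin Z_p$, which has probability $w/D_h$. If neither is exposed, the event requires $m\in H$. Using (6), and then $e\le d(i,h)$ and (2), we obtain
$$\begin{aligned}D_h\pi_p&\le\gamma\big[(\varphi+(1-\varphi)\mu)\,w+(1-\varphi)\mu\,e\big]+6\Delta_k\xi_k\\
&\le\frac\gamma3\Big[\frac{w}{1-\mu}+2e\Big]+6\Delta_k\xi_k\\
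&=\frac\gamma3\Big[D_h+e+\frac{\mu w}{1-\mu}\Big]+6\Delta_k\xi_k\\
&\le\frac\gamma3\Big[\gamma\,d(m,h)+d(i,h)+\frac{\mu D_i}{1-\mu}\Big]+6\Delta_k\xi_k.\end{aligned}$$
The pieces of Case 4 have total mass at most $1-\mu$. So their terms $\mu D_i/(1-\mu)$, weighted by $z_p$, sum to at most
$$\mu D_i\le\gamma\sum_{j\text{ below the layer of }i}x_{ij}\,d(i,j).$$
This part of $\rho_i$ is not used by the terms $d(i,h)$ in Cases 2–4.

Now multiply all the bounds by $z_p$ and add them. Case 1 contributes $O(1/\Gamma)\rho_i$. The distance terms of Cases 2–4 contribute at most $(1/3+O(1/\Gamma))(\rho_i+\rho_m)$. The remaining terms contribute at most $6\sum_k\Delta_k\xi_k$, which is at most $18\Lambda q_{im}$ by (3). ∎

**Proof of Theorem 3.** Proposition 2(a) gives $\mathbb EF(X)\le\gamma F(x)$. It also bounds the expected access cost of the nodes assigned through territories by
$$\gamma\sum_pz_p\sum_{i\in S_p}W_i\,d(i,h_p)=\gamma A(x).$$
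By Proposition 3, the other nodes contribute $O(\Lambda^3)A(x)$.

A cut pair as in Proposition 4 contributes at most $2\Delta_k$ per unit of traffic to $Q(X)$. We bound the expected contribution of each type.

- **Type (I).** Proposition 2(a), (b) and equation (4) give at most $2\Lambda(1+\gamma)Q(x)$.
- **Type (II).** The contribution per unit is at most $(1+1/\Gamma)D_{h_p}$. Propositions 2(a) and 5 give at most $(1/3+O(1/\Gamma))A(x)+O(\Lambda)Q(x)$.
- **Type (III).** Here $\Delta_k\le\Lambda(D_{b_i}+D_{b_m})$. Proposition 3 gives at most $12\Gamma\Lambda^3Q(x)$.
- **Type (IV).** A node $v$ with $y_v<\varepsilon$ is a hub with probability at most $2\varepsilon$, and the contribution per unit is at most $8\Lambda\rho_v$. The total is at most $16\Lambda\varepsilon A(x)=16A(x)/\Gamma$.

These are the required bounds for layered instances. ∎

In conclusion, the bound of [12] loses a worst-case factor $(1/3+o(1))\beta$ on metric instances. By Theorem 2, a stronger bound that is computable in polynomial time can improve the coefficient of $\beta$ by a factor of at most eight, unless P = NP. We do not know the best coefficient between $1/24$ and $1/3$ that a polynomial algorithm can achieve.

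## APPENDIX A: PROOF OF THEOREM 2

Håstad [6] proved the following for every $\eta>0$. Given a formula with three literals per clause, it is NP-hard to distinguish whether it is satisfiable or whether every truth assignment violates at least a fraction $1/8-\eta$ of the clauses.

We may assume that each variable occurs with both signs. Indeed, deleting the clauses that contain a pure literal preserves satisfiability and cannot decrease the least violated fraction.

Let the formula have $N$ variables and $M$ clauses, and fix a rational $\tau\in(0,1)$. Put the central node at $0$. Give clause $c\in\{1,\dots,M\}$ the location $c\tau/M$, and give variable $v\in\{1,\dots,N\}$ the location $1+v\tau/N$. Put an anchor with
$$\Omega=\beta M\max\{M,N\}/\tau$$
at each of these locations. Then add the following nodes, all with opening cost zero:

- a node for each literal $\ell$, at the location of its variable;
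- a node $(c,\ell)$ for each occurrence of $\ell$ in a clause $c$, at the location of $c$.

The nodes $(c,\ell)$ and $\ell$ exchange one unit of traffic. There are $3M$ such pairs.

Suppose that the formula is satisfied by some truth assignment. Open the node of every false literal and, in each clause, one occurrence of a true literal. Serve every anchor at its own location. Assign the occurrences of a false literal to the node of that literal. Assign all remaining nodes to one fixed hub at a clause location.

A pair belonging to a false literal costs at most $1+\tau$. A pair belonging to a true literal has access cost at most $1+2\tau$ and routing cost at most $2\beta\tau$. Hence
$$OPT\le3M(1+2\tau+2\beta\tau).$$

Conversely, take any solution of cost less than $\beta M$. By the choice of $\Omega$, it opens a node other than an anchor node at every variable and clause location. For each variable, choose an open literal node and declare that literal false.

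In each violated clause $c$, some node $(c,\ell)$ is open. The node $\ell$ is open too, since $\ell$ is false. Both serve themselves, so their traffic uses the link of $\ell$ and costs at least $\beta$. In the unsatisfiable case we therefore have
$$OPT\ge(1/8-\eta)\beta M.$$
The ratio of the two bounds tends to $\beta/24$ as $\eta$ and $\tau$ tend to zero. ∎

## APPENDIX B: LAYERS AND CUTS

**Lemma 1.** *There is a random metric $d'\ge d$ for which the instance is layered, such that $d'(j,0)\le\Gamma D_j$ for all $j$ and $\mathbb E\,d'(v,w)\le(1+2/\Gamma)\,d(v,w)$ for all $v,w$.*

**Proof.** Draw $u$ uniformly from $[0,1)$, and put $r_s=\Lambda^{s+u}$ for $s\in\mathbb Z$. Define $f(r)=r_s-r$ on each interval $(r_s/\Gamma,r_s]$, and $f(r)=0$ elsewhere on $[0,\infty)$. With $D_0=0$, let
$$d'(v,w)=d(v,w)+|f(D_v)-f(D_w)|.$$
This is a metric, and $d'(j,0)=D_j+f(D_j)\le\Gamma D_j$. Every positive value $d'(j,0)$ belongs to an interval $[r_s,r_{s+1}/\Gamma]$. These intervals define the layers, with one more layer for the nodes at distance zero.

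We bound the expected variation of $f$. At a given $r>0$, its slope is $-1$ with probability $\ln\Gamma/\ln\Lambda$, and is zero otherwise. Jumps occur with density $1/(r\ln\Lambda)$, and a jump at $r$ has size $(\Gamma-1)r$. So the expected variation per unit length is
$$\frac{\ln\Gamma+\Gamma-1}{\ln\Lambda}\le\frac2\Gamma.$$
The function $f$ is continuous at zero, and $|D_v-D_w|\le d(v,w)$. The bound on $\mathbb E\,d'$ follows. ∎

**Lemma 2.** *There are a laminar family $\mathcal K$, containing $I$ and all singletons, and numbers $\lambda_K\ge0$ for $K\in\mathcal K$, with the following properties.*

(i) *For every $J\subseteq I$, the set $I$ can be partitioned into cells that each contain at most one node of $J$, with traffic at most $\sum_K\lambda_K(|J\cap K|-1)^+$ between different cells.*

(ii) *If $j\in S\subseteq I$, then $\sum_{K:\ j\in K\not\subseteq S}\lambda_K\le T(S)$.*

**Proof.** Say that a set *splits* $K$ if it contains some but not all of its nodes. Start with $K=I$. Whenever $|K|\ge2$, choose a set $E_K\subseteq I$ that splits $K$ and minimizes $T(E_K)$. Give $K$ the two children $K\cap E_K$ and $K\setminus E_K$, and continue with them.

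A set that splits a child also splits its parent. So $T(E_K)$ does not decrease down the tree. Let $\lambda_K$ be $T(E_K)$ minus the corresponding value of the parent. Put $\lambda_I=T(E_I)$, and put $\lambda_K=0$ for singletons. Then
$$T(E_K)=\sum_{K'\supseteq K}\lambda_{K'}\qquad\text{for }|K|\ge2.$$

For (i), call $K$ *branching* if both of its children meet $J$. Take the common refinement of the partitions $\{E_K,I\setminus E_K\}$ over all branching $K$. It separates any two nodes of $J$, because the smallest member of $\mathcal K$ that contains both is branching. The traffic between cells is at most the sum of $T(E_K)$ over the branching sets. Each $K'\in\mathcal K$ contains exactly $(|J\cap K'|-1)^+$ branching sets, which gives (i).

For (ii), the sets in the sum, if there are any, form a chain from some $K$ up to $I$. The sum is then $T(E_K)$. Since $S$ splits $K$, this is at most $T(S)$. ∎
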